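# Iteration lower bounds for banded preconditioning of the all-at-once system from the tempered fractional diffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block bi-diagonal preconditioners with banded blocks are studied for the all-at-once system of a tempered fractional diffusion equation of order $\alpha\in(1,2)$, with $N$ space intervals, $M$ time steps and bandwidth $\ell$. The diffusion coefficients $d_+\ge d_-$ lie between positive constants and may be discontinuous. Firstly, the truncated preconditioner of Zhao et al. is shown to need order $\sigma=(N/\ell)^\alpha$ Krylov steps when $M\ge\sigma\ge C\log(MN)$, the same order as the unaccelerated iteration. For $M=N$ and fixed $\ell$, it needs at least order $N/\log N$ steps. Including the diagonal of the nonlinear term changes neither bound. Secondly, for $d_+=d_-$ and fixed $\ell$, the best possible exponent is determined. Among all banded spatial matrices that are symmetric positive semidefinite after division by the coefficient, the best worst-case count that holds uniformly in $M$ is $N^{\alpha(2-\alpha)/(4-\alpha)}$, up to logarithmic factors. Diagonal compensation attains it.

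**Keywords:** Tempered fractional diffusion equation; All-at-once system; Banded preconditioner; Krylov subspace method; Lower bound

**MSC:** 65F08, 65F10, 65M22

## 1. Introduction

This work concerns the linear systems that arise when all time levels of

$$
\begin{cases}
u_t=d_+(x)\,{}_0\mathbf D_x^{\alpha,\lambda}u+d_-(x)\,{}_x\mathbf D_1^{\alpha,\lambda}u+f(u,x,t),&0<x<1,\ 0<t\le1,\\
u(0,t)=u(1,t)=0,\quad u(x,0)=u_0(x)
\end{cases}\tag{1.1}
$$

are computed together. The tempered derivatives are those of [1], with $1<\alpha<2$ and $\lambda\ge0$. The coefficients satisfy $0<d_0\le d_-\le d_+\le d_1$, and $f$ has Lipschitz constant $L_f$ in $u$. Other intervals reduce to this one by scaling.

Banded preconditioners are attractive for fractional problems because they are cheap to factor and accept variable coefficients. For a single time step, Lin et al. [2] used a band with diagonal compensation, which She et al. [3] studied further. Donatelli et al. [4] proposed and analyzed tridiagonal preconditioners. For all-at-once systems, preconditioners of circulant type are also available [5, 6].

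Zhao et al. [1] applied Newton's method to the all-at-once form of (1.1). They preconditioned the Jacobian by truncating its spatial blocks to a band. They proved nonsingularity, but gave no iteration bound. Their counts grow with the mesh, and they suggested that the omitted diagonal $\partial f/\partial u$ may be the cause.

Such a preconditioner is a discrete waveform relaxation. Nevanlinna [7] showed that polynomial acceleration of waveform relaxation is limited by the shape of the spectrum on an infinite time interval. Lumsdaine and Wu [8] related finite intervals to that spectrum through pseudospectra. These are the closest earlier results. To our knowledge, no lower bound is known for the preconditioner of [1], or for the best banded preconditioner of the same form.

Put
$$\sigma=(N/\ell)^\alpha,\qquad \nu=\min(M,\sigma),\qquad \gamma=\frac{\alpha(2-\alpha)}{4-\alpha}\le 6-4\sqrt2<0.35 .$$
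Three results are proved.

1. If $\nu\ge C\log(MN)$, the preconditioner of [1] needs at least $c\nu/\log(2\sigma/\nu)$ Krylov steps on an explicit right-hand side. This holds at every Newton iterate, with or without the diagonal $\partial f/\partial u$. It is sharp for $M\ge\sigma$.
2. If $d_+=d_-$ and $M\ge CN^\gamma$, diagonal compensation lowers the GMRES count for tolerance $\varepsilon$ to $CN^\gamma\log(N/\varepsilon)$.
3. If $d_+=d_-$ and $M$ is large enough, every symmetric positive semidefinite band (scaled by the coefficient) needs $cN^\gamma/(\ell^3\log^2N)$ steps for tolerance $1/N$ on some right-hand side. This happens already for $f=0$.

The band in the third result need not be Toeplitz, and need not commute with the fractional matrix, so no symbol is available. In its place we apply the maximum principle to the trace of a fractional matrix power. This is in the spirit of the Schwarz lemmas for spectra in [9].

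Section 2 fixes the notation and collects matrix estimates. Section 3 treats the truncated preconditioner, and Section 4 the best banded one. Section 5 compares the results with the experiments of [1], and Section 6 contains concluding remarks.

## 2. The all-at-once system and auxiliary results

### 2.1. The all-at-once system

Let $h=1/N$, $n=N-1$, $x_i=ih$ and $t_j=j/M$. The weights of [1] are given by
$$\sum_{m\ge0}g_mz^{m-1}=z^{-1}e^{h\lambda}(1-ze^{-h\lambda})^\alpha-e^{h\lambda}(1-e^{-h\lambda})^\alpha .\tag{2.1}$$
They sum to zero, $g_0=e^{h\lambda}$, and $g_m\asymp m^{-1-\alpha}e^{-mh\lambda}$ for $m\ge2$. Let $G=(g_{i-j+1})_{i,j=1}^n$, where $g_m=0$ for $m<0$. With $D_\pm=\operatorname{diag}(d_\pm(x_i))$ and $B=\operatorname{tridiag}(-1,1,0)$, the spatial matrix is
$$L=-N^\alpha(D_+G+D_-G^T)+\alpha\lambda^{\alpha-1}N(D_+-D_-)B .$$
Setting $g_m=0$ for $m>\ell$ gives the truncated matrix $L_\ell$. Throughout, $2\le\ell\le N/8$.

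Define $(\mathcal T\mathbf x)^j=M(\mathbf x^j-\mathbf x^{j-1})$ for $1\le j\le M$, with $\mathbf x^0=0$. Spatial matrices act on each time block, and scalars stand for multiples of the identity. After multiplication by $M$, each Newton equation of [1] reads
$$J\mathbf x=\mathbf b,\qquad J=\mathcal T+L-R,$$
where $R$ is real diagonal, with time blocks $R_j$ and $\|R\|\le L_f$. The preconditioner of [1] is $\mathcal T+L_\ell$.

For a preconditioner $P$, let
$$\mathcal K_k=\operatorname{span}_{\mathbb R}\{(P^{-1}J)^iP^{-1}\mathbf b:0\le i<k\},\qquad k\ge1 .$$
With zero initial guess, the $k$-th iterate of left or right preconditioned GMRES lies in $\mathcal K_k$, and that of BiCGSTAB lies in $\mathcal K_{2k}$. The residuals of the elements of $\mathcal K_k$ are the vectors $p(JP^{-1})\mathbf b$ with $p$ real, $\deg p\le k$ and $p(0)=1$.

The positive constants $c,C$ depend only on $\alpha,\lambda,d_0,d_1,L_f$, and $N$ is assumed to exceed such a constant. The symbol $\le$ between arrays is entrywise, and $\preceq$ is the semidefinite order.

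### 2.2. Auxiliary results

Let $|p|_1$ be the sum of the moduli of the coefficients of $p$, and let $p_\zeta(z)=(p(z)-p(\zeta))/(z-\zeta)$. If $\deg p\le k$, $\mathcal I\subset[-2,2]$ is an interval and $X$ is a matrix, then
$$|p|_1\le (C/|\mathcal I|)^k\max_{\mathcal I}|p|,\qquad \|p_\zeta(X)\|\le k|p|_1\max(1,|\zeta|,\|X\|)^{k-1}.\tag{2.2}$$
The first bound follows by expanding $p$ in the Chebyshev polynomials of $\mathcal I$, and the second by treating each monomial separately.

Let $\phi(x)=x^2(1-x)^2$ on $[0,1]$, extended by zero. The same letter denotes its vector of grid values.

**Lemma 2.1.** *The off-diagonal entries of $L$ are at most $-c/N$, and $\|L\|_\infty\le CN^\alpha$. The matrix $E=L_\ell-L$ is nonnegative, and*
$$L\mathbf 1\ge0,\quad L_\ell\mathbf 1\ge c\sigma\mathbf 1,\quad E\mathbf 1\le C\sigma\mathbf 1,\quad E\phi\ge c\sigma\phi,\quad L\phi\le C\phi .$$

**Proof.** For vectors extended by zero, $(Lu)_i=\sum_{m\ne0}\kappa_{i,m}(u_i-u_{i+m})$. Here $0\le\kappa_{i,m}\le CN^\alpha|m|^{-1-\alpha}$ for all $m$, and $\kappa_{i,m}\ge cN^\alpha|m|^{-1-\alpha}$ for $|m|\le N$. The nonzero entries of $E$ are the $\kappa_{i,m}$ with $|m|\ge\ell$ and $1\le i+m\le n$. This gives all the claims that do not involve $\phi$.

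If $x_i\le1/2$ and $\ell\le m\le2\ell$, then $\phi(x_{i+m})\ge\phi(x_i)/2$. The mirror statement holds for $x_i\ge1/2$. Hence $E\phi\ge c\sigma\phi$.

Differentiating (2.1) at $z=1$ gives $\sum(m-1)g_m=O(h^{\alpha-1})$, so $|\sum_m\kappa_{i,m}mh|\le C$. Therefore
$$-(L\phi)_i=\sum_m\kappa_{i,m}\big[\phi(x_i+mh)-\phi(x_i)-mh\phi'(x_i)\big]+O(|\phi'(x_i)|).$$
The bracket is $O(\min(|mh|^2,|mh|))$, so $|L\phi|\le C\mathbf 1$.

Now let $x_i\le\epsilon\le1/10$. Since $\phi$ is convex on $(-\infty,1/5]$, the terms with $x_i+mh\le1/5$ are nonnegative. In the other terms, the values $\phi(x_i+mh)$ contribute at least $c$, and everything else is $O(\epsilon)$. For a small fixed $\epsilon$, this gives $(L\phi)_i\le0$. The same holds near $x=1$, and $\phi\ge c$ on $[\epsilon,1-\epsilon]$. $\square$

In the *symmetric case* $d_+=d_-$, we have $L=DL_0$ with $D=D_\pm$ and $L_0$ symmetric. A matrix $K=DK_0$ is called *admissible* if $K_0$ is real symmetric, $K_0\succeq0$, and $(K_0)_{ij}=0$ for $|i-j|\ge\ell$. The compensated matrix, a variant of the one in [2], is
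$$K_{\rm c}=L_\ell-2N^\alpha\Big(\sum_{m>\ell}g_m\Big)D .$$

In Lemma 2.2 and in the arguments of Section 4, every spatial matrix $X$ is replaced by $D^{-1/2}XD^{1/2}$. This makes $L$ and $K$ symmetric, keeps the band and $R$, and changes Euclidean norms by bounded factors. Put
$$u_\theta=D^{-1/2}v_\theta,\qquad (v_\theta)_j=\sqrt{2/N}\,\sin(\pi j/N)\,e^{\mathrm ij\theta}.$$

**Lemma 2.2.** *In the symmetric case, with $\delta=2/(2-\alpha)$:*

*(a) $0\prec L\preceq\Lambda:=C_1N^\alpha$, where $C_1\ge1$, and $u_\theta^*Lu_\theta\le C(1+|N\theta|^\alpha)$;*

*(b) $\operatorname{tr}(1+L)^{-1/\alpha}\le C\log N$;*

*(c) $0\preceq K_{\rm c}\preceq L$, and $xL\preceq K_{\rm c}+C_2N^\alpha x^\delta$ for all $x\ge0$.*

**Proof.** The Toeplitz matrix $L_0$ has symbol
$$l(\theta)=2N^\alpha\Big[(g_0+g_2)(1-\cos\theta)+\sum_{m\ge2}g_{m+1}(1-\cos m\theta)\Big].$$
Split the sum at $m=\pi/|\theta|$. This shows $l\le CN^\alpha y^{\alpha/2}$ with $y=2-2\cos\theta$, and $l\ge c|N\theta|^\alpha$ for $\pi/N\le|\theta|\le\pi$. The squared differences of the unit vector $v_\theta$ sum to at most $C(N^{-2}+\theta^2)$. So (a) follows from Jensen's inequality.

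For (b) we use the argument of Li and Yau [10]. Take the first $j\ge2$ orthonormal eigenvectors of $L_0$. The sum of the squared moduli of their Fourier transforms is at most $n$, and has mass $j$ with respect to $d\theta/2\pi$. At least half of this mass lies in $|\theta|\ge\pi j/(2N)$. Hence the $j$-th eigenvalue of $L_0$, and so of $L$, is at least $cj^\alpha$.

For $K_{\rm c}$, the symbol is obtained from $l$ by deleting the terms with $m\ge\ell$. It lies between $N^\alpha y$ and $l$. Young's inequality $Cxy^{\alpha/2}\le y+C'x^\delta$ gives (c). $\square$

**Lemma 2.3.** *Let $X$ be block diagonal in time, with Hermitian part $\succeq-V$, where $0\le V\le M/2$. Then each block of $(\mathcal T+X)^{-1}$ has spectral norm at most $e^{2V}/M$, and $\|(\mathcal T+X)^{-1}\|_2\le e^{2V}$.*

**Proof.** Each inverse diagonal block has norm at most $1/(M-V)$. Forward substitution bounds every block by $M^{-1}(1-V/M)^{-M}$. $\square$

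## 3. The iteration count of the truncated preconditioner

In this section $P=\mathcal T+L_\ell-\widetilde R$, where $\widetilde R$ is any real diagonal matrix with $\|\widetilde R\|\le L_f$. The choice $\widetilde R=0$ is the preconditioner of [1], and $\widetilde R=R$ adds the diagonal suggested there. The next theorem says that an early iterate either has an enormous residual or has not yet reached the second half of the time interval.

**Theorem 3.1.** *There are constants $c_0,C_0$ with the following property. Suppose*
$$\nu\ge C_0\log(MN),\qquad k\le\frac{c_0\nu}{\log(2\sigma/\nu)}.\tag{3.1}$$
*Let $\mathbf b\ge0$ vanish for $t_j>1/4$, with $\|\mathbf b^1\|_\infty=\|\mathbf b\|_\infty=1$. If $\mathbf x\in\mathcal K_k$ and $\|\mathbf b-J\mathbf x\|_\infty\le e^{c_0\nu}$, then*
$$\|\mathbf x^j\|_\infty\le e^{-c_0\nu}\quad\text{for all }t_j\ge1/2 .$$

**Proof.** Norms are maximum norms, and $\Pi$ denotes factors of the form $(MN)^C$. Recall that a matrix with nonpositive off-diagonal entries and positive row sums has a nonnegative inverse.

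Put $\mathcal E=P-J=E+R-\widetilde R$ and $Q=\mathcal EP^{-1}$. Then $\mathbf x=P^{-1}q(Q)\mathbf b$ with $\deg q<k$. The residual is $\mathbf r=p(Q)\mathbf b$ with $p(z)=1-(1-z)q(z)$. In particular $|q|_1\le k(1+|p|_1)$.

*Step 1: decay of the iterate.* By Lemma 2.1, $P\mathbf 1\ge c\sigma\mathbf 1$ and $|\mathcal E|\mathbf 1\le C\sigma\mathbf 1$. So $P^{-1}\ge0$, $\|P^{-1}\|\le1$ and $\|Q\|\le C$.

Let $\mathbf z^j=e^{-a\nu t_j}\mathbf 1$ with $0<a\le1$, so that $\mathcal T\mathbf z\ge-2a\nu\mathbf z$. Fix $a$ so small that $P\mathbf z\ge c\sigma\mathbf z$. Then $P^{-1}\mathbf z\le\mathbf z$ and $|Q|\mathbf z\le C\mathbf z$. Since $\mathbf b\le e^{a\nu/4}\mathbf z$,
$$\|\mathbf x^j\|\le C^k(1+|p|_1)\,e^{-a\nu/4}\quad\text{for }t_j\ge1/2.\tag{3.2}$$
It remains to bound $|p|_1$.

*Step 2: growth of a resolvent.* Let $\omega\in[\omega_0,2\omega_0]$, where $\omega_0=c\nu/\sigma\le1/2$ with $c$ small. The diagonal blocks $Z_j=M+L-R_j-\omega\mathcal E_j$ of $J-\omega\mathcal E$ have off-diagonal entries at most $-c/N$. By Lemma 2.1,
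$$Z_j\mathbf 1\ge(M/2)\mathbf 1,\qquad Z_j\phi\le(M-c_1\nu)\phi .$$
Hence $Z_j^{-1}\ge0$ and $MZ_j^{-1}\phi\ge e^{c_1\nu/M}\phi$. Write $Z_1=d-F$ with $d=C(M+N^2)$ and $F\ge0$. The Neumann series gives $Z_1^{-1}\ge I/d+F/d^2$, so every entry of $Z_1^{-1}$ is at least $1/\Pi$.

Put $\Phi=(J-\omega\mathcal E)^{-1}\ge0$ and $\mathbf y=\Phi\mathbf b$. Then $\mathbf y^1\ge\mathbf 1/\Pi$ and $\mathbf y^j\ge MZ_j^{-1}\mathbf y^{j-1}$. Since $h^2/4\le\phi\le1$ on the grid,
$$\mathbf y\ge\mathbf 1/\Pi,\qquad\|\mathbf y\|\ge e^{c_1\nu/2}/\Pi .$$

The response to a source $\mathbf 1$ placed in block $i$ starts with $Z_i^{-1}\mathbf 1\le(2/M)\mathbf 1\le(2\Pi/M)\mathbf y^i$. It is then propagated by the matrices $MZ_j^{-1}$, so it stays below $(2\Pi/M)\mathbf y$. Summing over $i$ gives $\|\Phi\|\le2\Pi\|\mathbf y\|$.

*Step 3: the coefficients of $p$.* For $\zeta=1/(1+\omega)$ we have $\Phi(\zeta-Q)=\zeta P^{-1}$. Therefore
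$$p(\zeta)\mathbf y=\Phi\mathbf r+\zeta P^{-1}p_\zeta(Q)\mathbf b .$$
Take norms and divide by $\|\mathbf y\|$. The number $\zeta$ ranges over an interval of length at least $c\nu/\sigma$, so (2.2) gives
$$|p|_1\le(C\sigma/\nu)^k\,\Pi\,\big(\|\mathbf r\|+e^{-c_1\nu/2}|p|_1\big).$$
By (3.1), $(C\sigma/\nu)^k\Pi\le e^{C(c_0+1/C_0)\nu}$. The constants $a$, $c_1$ and $C$ do not depend on $c_0$ or $C_0$. For small $c_0$ and large $C_0$, the last term is absorbed and $|p|_1\le e^{a\nu/8}$. Now (3.2) proves the claim. $\square$

**Corollary 1.** *Suppose $\nu\ge C_0\log(MN)$, with $C_0$ large enough.*

*(a) Let $\mathbf b^j=\mathbf 1$ for $t_j\le1/4$ and $\mathbf b^j=0$ otherwise, and let $k$ satisfy (3.1). Every $\mathbf x\in\mathcal K_k$ has relative error at least $c$ in both the Euclidean and the maximum norm. Its relative residual in the maximum norm is also at least $c$.*

*(b) For every $\mathbf b$, the iteration $\mathbf x\leftarrow\mathbf x+P^{-1}(\mathbf b-J\mathbf x)$ reduces the maximum norm of the error by the factor $\varepsilon\in(0,1)$ within $C\sigma(1+\nu^{-1}\log(1/\varepsilon))$ steps.*

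**Proof.** (a) For $\omega=0$ we have $Z_j\mathbf 1\ge(M-L_f)\mathbf 1$ and $Z_j\phi\le(M+C)\phi$. So $\|J^{-1}\|_\infty\le C$, and the solution $\mathbf x_*$ satisfies $\mathbf x_*^j\ge c\phi$ for $t_j\ge1/2$.

If $\|\mathbf r\|_\infty\le e^{c_0\nu}$, Theorem 3.1 makes the error at least $c$ on a fixed fraction of the grid. Otherwise the error is at least $e^{c_0\nu}/\|J\|_\infty\ge\|\mathbf x_*\|_2$. The residual bound follows from $\|J^{-1}\|_\infty\le C$.

(b) For $\mathbf z^j=e^{\nu t_j}\mathbf 1$,
$$(P-|\mathcal E|)\mathbf z\ge(\nu/2-3L_f)\mathbf z\ge(c\nu/\sigma)|\mathcal E|\mathbf z .$$
Thus $\|(P^{-1}\mathcal E)^k\|_\infty\le e^\nu(1+c\nu/\sigma)^{-k}$. $\square$

For $M\ge\sigma$, both parts give the order $\sigma$, so Krylov acceleration gains at most a constant factor in the worst case. For $M=N$ and fixed $\ell$, part (a) requires $cN/\log N$ steps.

## 4. The best banded preconditioner

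In this section $d_+=d_-$, norms are Euclidean, $P=\mathcal T+K$ with $K$ admissible, and $\mathcal B=JP^{-1}$.

### 4.1. The upper bound

**Theorem 4.1.** *Let $d_+=d_-$, $K=K_{\rm c}$ and $M\ge CN^\gamma$. For every $R$, every $\mathbf b$ and $0<\varepsilon<1$, right preconditioned GMRES reaches relative residual $\varepsilon$ within $CN^\gamma\log(N/\varepsilon)$ steps.*

**Proof.** Define $\varrho$ by $\varrho^{\delta+1}=2C_2N^\alpha$, so that $\varrho\asymp N^\gamma$. Let
$$\mathcal G=\{\beta:\operatorname{Re}\beta>1/2,\ |\beta-1|<\varrho\}.$$
For $\beta\notin\mathcal G$, the number $a=1/(\beta-1)$ satisfies $|a|\le2$ and $\operatorname{Re}a\le1/\varrho$. Put $W=L-K-R$. By Lemma 2.2(c), the Hermitian part of $K-aW$ is $\succeq-V$, where
$$V=C_2N^\alpha(\operatorname{Re}a)_+^\delta+2L_f\le\varrho/2+2L_f\le M/2 .$$
By Lemma 2.3, the resolvent
$$(\beta-\mathcal B)^{-1}=a+a^2W(P-aW)^{-1}$$
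exists outside $\mathcal G$. On $\partial\mathcal G$ we have $2C_2N^\alpha(\operatorname{Re}a)_+^\delta\le\varrho^2(\operatorname{Re}a)_+=(\operatorname{Re}\beta-1)_+$. Hence
$$\|(\beta-\mathcal B)^{-1}\|\le CN^\alpha e^{(\operatorname{Re}\beta-1)_+}\quad\text{on }\partial\mathcal G .$$

Let $t\ge1$, and let $p$ be the Taylor polynomial of $e^{-t\beta}$ at $0$ of degree $k=\lceil8t\varrho\rceil$. Then $p(0)=1$. Since $|\beta|\le2\varrho$ on $\partial\mathcal G$, we have $|p(\beta)-e^{-t\beta}|\le\exp(-k+2et\varrho)$ there. It follows that $|p(\beta)|e^{(\operatorname{Re}\beta-1)_+}\le2e^{-t/2}$ on $\partial\mathcal G$. Cauchy's formula gives $\|p(\mathcal B)\|\le C\varrho N^\alpha e^{-t/2}$. Take $t=6\log(N/\varepsilon)$. $\square$

### 4.2. Two lemmas on the spectral set

Suppose $1\le s_0\le\sigma$ and $M\ge\max(2\Lambda,\|K\|)$. Define
$$H(s,\beta)=s+L-\beta(s+K),$$
$$\Omega=\{\beta\in\mathbb C:\ H(s,\beta)\text{ is singular for some }s\text{ with }|s-M|\le M-s_0\}.$$
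Taking Rayleigh quotients shows that each $\beta\in\Omega$ has the form $(s+x)/(s+y)$, with $0\le x\le\Lambda$, $y\ge0$ and $\operatorname{Re}s\ge1$. Thus $\Omega$ is a nonempty compact subset of $\{\operatorname{Re}\beta>0,\ |\beta|\le1+\Lambda\}$, symmetric about the real axis. Write $\|p\|_\Omega=\max_\Omega|p|$.

Three numbers control the shape of $\Omega$. Let $r$ be the largest number in $(0,1]$ with $r(s_0+K)\preceq s_0+L$, and let
$$w=\min\Big(1,\frac{10n\Lambda}{\operatorname{tr}K}\Big),\qquad
\eta=9\left(\frac{\operatorname{tr}(s_0+L)^{-1/\alpha}}{\operatorname{tr}(s_0+K)^{-1/\alpha}}\right)^{\alpha},$$
with $w=1$ if $K=0$. Taking traces shows $r\le w$. Put
$$\Theta=\sqrt{rw}\,\min(1,\eta).$$
The first lemma does not use the band.

**Lemma 4.1.** *If $\Theta\le1/8$, then every real polynomial of degree at most $k$ satisfies*
$$|p|_1\le C^k\|p\|_\Omega,\qquad|p(0)|\le e^{Ck\Theta}\|p\|_\Omega .$$

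**Proof.** For $\beta\ne1$ put $\omega=\beta/(1-\beta)$ and $A=(1+\omega)L-\omega K$. Then $H(s,\beta)=(1-\beta)(s+A)$.

*Step 1: a segment and a disk in $\Omega$.* The least eigenvalue of the pencil $(s+L,s+K)$ is continuous for $s\in[s_0,M]$, and is at least $1/2$ at $s=M$. So $[r,1/2]\subset\Omega$ whenever $r\le1/2$.

By Schur's inequality for the sum of the squared moduli of the eigenvalues, $\beta\in\Omega$ whenever
$$\|M+A\|_F^2\le n(M-s_0)^2.\tag{4.1}$$
For $0\le\omega\le1$, use $\operatorname{tr}LK\ge0$ and $\|K\|_F^2\le M\operatorname{tr}K$ to obtain
$$\|M+A\|_F^2-n(M-s_0)^2\le2Mns_0+2M\operatorname{tr}A+\|A\|_F^2\le M(10n\Lambda-\omega\operatorname{tr}K).$$
If $w\le1/4$, then (4.1) holds for $\omega\in[w,1]$. The complex solutions $\omega$ of (4.1) form a disk centered on the real axis, which must contain the disk with diameter $[w,1]$. Mapping back to $\beta$, we find that $\Omega$ contains the disk with diameter $[w,1/2]$.

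*Step 2: a Schwarz lemma.* Let $s_1=2M-s_0$ and
$$Y(\beta)=H(s_0,\beta)^{-1}H(s_1,\beta).$$
This matrix is holomorphic outside $\Omega$, including at infinity, where it equals $(s_0+K)^{-1}(s_1+K)$. If $\mu\ne1$ is an eigenvalue of $Y(\beta)$, then $H(s,\beta)$ is singular at
$$s=M+(M-s_0)\frac{1+\mu}{1-\mu}.$$
Since $\beta\notin\Omega$, this forces $\operatorname{Re}\mu>0$. The eigenvalues of $Y^{1/\alpha}$ therefore lie in the convex sector $|\arg z|<\pi/(2\alpha)$, and so does their sum. Consequently
$$F(\beta)=\big(\operatorname{tr}Y(\beta)^{1/\alpha}\big)^\alpha$$
is holomorphic outside $\Omega$ and has positive real part.

The function $\psi=(F(\infty)-F)/(F(\infty)+F)$ has modulus less than one and vanishes at infinity. The maximum principle gives $|p\psi^k|\le\|p\|_\Omega$ outside $\Omega$.

For $\beta\in[-2,0]$ we have $L/3\preceq A\preceq M$ and $Y=(s_0+A)^{-1}(s_1+A)$. Hence
$$0<F(\beta)\le9M\big(\operatorname{tr}(s_0+L)^{-1/\alpha}\big)^\alpha\le\eta F(\infty).$$
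If $\eta\le1/2$, it follows that
$$|p|\le e^{4k\eta}\|p\|_\Omega\quad\text{on }[-2,0].\tag{4.2}$$
If $\eta>1/2$, then $\Theta\le1/8$ and $r\le w$ force $r\le1/4$, so $[1/4,1/2]\subset\Omega$. In both cases (2.2) proves the first claim.

*Step 3: the value at zero.* Let $p(0)\neq0$. Reflect the zeros of $p$ in the left half-plane across the imaginary axis. This keeps $p$ real, preserves $|p(0)|$, and does not increase $\|p\|_\Omega$. The coefficients of $p(-\beta)$ now have one sign, so $\max_{|\beta|\le2}|p|=|p(-2)|$.

The function $u=\log^+(|p|/\|p\|_\Omega)$ is subharmonic and vanishes on $\Omega$. By (4.2) and the first claim,
$$U:=\max_{|\beta|\le2}u\le Ck\min(1,\eta).$$

Suppose $w\le1/4$. The disk of Step 1 has center $\beta_0=1/4+w/2$ and radius $\rho_0=1/4-w/2\ge1/8$. On the annulus $\rho_0\le|\beta-\beta_0|\le1$, the maximum principle gives
$$u\le U\,\frac{\log(|\beta-\beta_0|/\rho_0)}{\log(1/\rho_0)}.$$
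So $u\le16wU$ for $|\beta|\le w$. For $w>1/4$ this bound is trivial.

Suppose $r\le w/4$. In the disk $|\beta|<w/2$ slit along $[r,w/2]\subset\Omega$, the circle has harmonic measure $(4/\pi)\arctan\sqrt{2r/w}\le2\sqrt{r/w}$ at the origin. This standard formula follows by mapping to a half-disk. Thus
$$u(0)\le2\sqrt{r/w}\cdot16wU\le Ck\Theta .$$
For $r>w/4$ the same bound holds because $2\sqrt{r/w}>1$. $\square$

The second lemma shows that a band forces $\Theta$ to be small.

**Lemma 4.2.** *Under the assumptions of this subsection, every admissible $K$ satisfies*
$$\Theta\le C\ell^{3\alpha/2}(\log N)^\alpha(s_0/N^\alpha)^{1-\alpha/2},\qquad
\Theta^2\le C(\log N)^\alpha(s_0/\sigma)^{1-\alpha/2}.$$

**Proof.** The function $S(\theta)=u_\theta^*(s_0+K)u_\theta$ is an even trigonometric polynomial of degree less than $\ell$. By Lemma 2.2(a),
$$0\le S(\theta)\le Cr^{-1}(s_0+|N\theta|^\alpha).\tag{4.3}$$

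Let $0<\mu\le N/4$. The vectors $v_{4\pi m/N}$, $0\le m<\lceil\mu\rceil$, are orthonormal, because $\sin^2(\pi j/N)$ contains only the frequencies $0,\pm2\pi/N$. So the Gram matrix of the corresponding $u_\theta$ is $\succeq1/d_1$. On an orthonormal basis of their span, the mean of the quadratic form of $s_0+K$ is therefore at most $d_1\max_{|\theta|\le4\pi\mu/N}S$.

Convexity of $x^{-1/\alpha}$ now gives $\operatorname{tr}(s_0+K)^{-1/\alpha}\ge c\mu(\max_{|\theta|\le4\pi\mu/N}S)^{-1/\alpha}$. With Lemma 2.2(b),
$$\eta\le C(\log N)^\alpha\mu^{-\alpha}\max_{|\theta|\le4\pi\mu/N}S(\theta).\tag{4.4}$$

*First bound.* We have $|K_{ij}|\le(K_{ii}+K_{jj})/2$, $|(u_\theta)_j|^2\le C/N$ and $\operatorname{tr}K\le10n\Lambda/w$. Together with $1-\cos((i-j)\theta)\le\ell^2\theta^2/2$ on the band, these give
$$S(0)\le C\ell N^\alpha/w,\qquad S(\theta)\le S(0)+C\ell^3N^\alpha\theta^2/w .$$
Put $\chi^2=\max(1,wS(0)/s_0)$. Then $\chi^2\le C\ell N^\alpha/s_0$, and (4.3) gives $\chi^2\le Cw/r$. Choose
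$$\mu=c\chi\,(s_0N^{2-\alpha}\ell^{-3})^{1/2},$$
with $c$ so small that $\mu\le N/4$. The maximum in (4.4) is at most $C\chi^2s_0/w$, and $\sqrt{rw}\le Cw/\chi$. Hence
$$\Theta\le C\chi^{1-\alpha}\ell^{3\alpha/2}(\log N)^\alpha(s_0/N^\alpha)^{1-\alpha/2}.$$
Finally $\chi^{1-\alpha}\le1$, because $\alpha>1$.

*Second bound.* Let $\Psi(\theta)=\big(\sin(\ell\theta/2)/(\ell\sin(\theta/2))\big)^2$. On $[-\pi,\pi]$ it is at most $\min(1,\pi^2/(\ell\theta)^2)$, and for $|\theta|\le1/\ell$ it is at least $1/2$.

By (4.3), the even trigonometric polynomial $S\Psi$, of degree less than $2\ell$, is bounded by $C\sigma/r$. Bernstein's inequality gives $|(S\Psi)''|\le C\ell^2\sigma/r$. Therefore
$$S(\theta)\le Cr^{-1}(s_0+\sigma\ell^2\theta^2)\quad\text{for }|\theta|\le1/\ell .$$
Take $4\pi\mu/N=\ell^{-1}(s_0/\sigma)^{1/2}$ in (4.4). This yields $r\eta\le C(\log N)^\alpha(s_0/\sigma)^{1-\alpha/2}$, and $\Theta^2\le r\eta$. $\square$

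### 4.3. The lower bound

**Theorem 4.2.** *Let $d_+=d_-$ and $R=0$. Let $K$ be any admissible matrix, with spectral radius $\rho(K)$, and let $M\ge\max(2C_1N^\alpha,\rho(K))$. If*
$$k\le c\,\max\left(\frac{N^\gamma}{\ell^3\log^2N},\ \frac{(N/\ell)^{\alpha(2-\alpha)/(6-\alpha)}}{\log N}\right),\tag{4.5}$$
*then there is a real $\mathbf b\ne0$ such that $\|\mathbf b-J\mathbf x\|_2>\|\mathbf b\|_2/N$ for all $\mathbf x\in\mathcal K_k$.*

**Proof.** Take $s_0=8k\log N$, which lies in $[1,\sigma]$. Insert this in Lemma 4.2, using its first or second bound according to which term of (4.5) is larger. Then $k\Theta$ is as small as we wish when $c$ is small. By Lemma 4.1, every real $p$ with $\deg p\le k$ and $p(0)=1$ satisfies
$$\|p\|_\Omega\ge1/2.\tag{4.6}$$

Points of $\Omega$ give approximate left eigenvectors of $\mathcal B$, of the geometric type used in [8, 11]. Let $\beta\in\Omega$ and $v^TH(s,\beta)=0$, with $\|v\|=1$ and $|s-M|\le M-s_0$. Put $z=1-s/M$ and $\mathbf y^j=z^{j-1}v$. Direct multiplication gives
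$$\mathbf y^T(\mathcal B-\beta)=(1-\beta)Mz^M(0,\dots,0,v^T)P^{-1}.$$
By Lemma 2.3, this has norm at most $|1-\beta|\sqrt M\,|z|^M$. Also $\|\mathbf y\|^2\ge M|z|^M/2$ and $|z|^M\le e^{-s_0}$. After normalizing $\mathbf y$,
$$\|\mathbf y^T(\mathcal B-\beta)\|\le\sqrt2\,(2+\Lambda)e^{-s_0/2}.$$

Lemma 2.3 also gives $\|P^{-1}\|\le1$. Diagonalizing $K$ and using $\mathcal T+\mathcal T^T\succeq0$ gives $\|KP^{-1}\|\le1$. So $\|\mathcal B\|\le2+\Lambda$. By (2.2) and Lemma 4.1,
$$\|\mathbf y^Tp(\mathcal B)-p(\beta)\mathbf y^T\|\le(CN^2)^kN^{-4k}\|p\|_\Omega.\tag{4.7}$$

It remains to find one $\mathbf b$ that works for all $p$. By Lemma 4.1, $\Omega$ has more than $k$ points. Choose $\beta_0,\dots,\beta_k\in\Omega$ that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by one on $\Omega$, so
$$\|p\|_\Omega\le(k+1)\max_i|p(\beta_i)|.$$

Let $\mathbf y_i$ be the corresponding unit vectors. Let $\mathbf a_i$ be the real or the imaginary part of $\mathbf y_i$, whichever is longer. Following Bang [12], choose signs that maximize the norm of $\mathbf b=\sum_i\pm\mathbf a_i$. Changing one sign shows $|\mathbf a_i^T\mathbf b|\ge\|\mathbf a_i\|^2$. Thus $|\mathbf y_i^T\mathbf b|\ge1/2$ for all $i$, and $\|\mathbf b\|\le k+1$.

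With (4.7), for large $N$,
$$\|p\|_\Omega\le2(k+1)\|p(\mathcal B)\mathbf b\|+\tfrac12\|p\|_\Omega .$$
By (4.6), $\|p(\mathcal B)\mathbf b\|\ge\|\mathbf b\|/(8(k+1)^2)$. Since $k\le N^{0.35}$, the relative residual exceeds $1/N$, also after the diagonal scaling is undone. $\square$

**Corollary 2.** *Let $d_+=d_-$, let $\ell$ be fixed, and let $M\ge CN^\alpha$. Fix a tolerance in $[1/N,1/2]$. Consider the worst-case count of right preconditioned GMRES over all $\mathbf b$ and $R$. Its minimum over all admissible $K$ with $\rho(K)\le M$ lies between $cN^\gamma/(\ell\log N)^3$ and $CN^\gamma\log N$.*

**Proof.** The upper bound is Theorem 4.1, since $\rho(K_{\rm c})\le\Lambda$. If $k$ steps halve every residual, then restarting reaches the tolerance $1/N$ within $k\lceil\log_2N\rceil$ steps. Theorem 4.2 gives the lower bound. $\square$

Any $K$ that does not depend on the time step satisfies $\rho(K)\le M$ for large $M$. So among such matrices, no bound uniform in $M$ can improve the exponent $\gamma$. By the second term in (4.5), a bounded count would require $\ell\ge cN/(\log N)^{C}$.

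## 5. Comparison with the published numerical examples

No new experiments are reported here. Example 2 of [1] has discontinuous coefficients with $d_+\ge d_-$, and uses $\ell=8$. The table gives $\log_2$ of the ratio of the BiCGSTAB counts at $N=1025$ and $N=513$, computed from Table 10 there.

| $\alpha$ | $\lambda=0$ | $\lambda=5$ | $\lambda=10$ |
|---|---|---|---|
| 1.1 | 0.74 | 0.90 | 0.90 |
| 1.5 | 1.32 | 1.55 | 1.68 |
| 1.9 | 1.68 | 1.86 | 1.96 |

Eight of the nine values are nearer to $\alpha$ than to the exponent $\alpha/2$ that square-root acceleration would give. This agrees with the mechanism of Section 3. These runs have $M=N$, however, where Corollary 1 does not determine the asymptotic exponent.

## 6. Concluding remarks

The limits of banded block bi-diagonal preconditioning for (1.1) have been studied. Firstly, the growth of the counts for the truncated preconditioner comes from the discarded row sums, which have size $(N/\ell)^\alpha$. Adding the diagonal of the nonlinear term does not remove it. Secondly, for $d_+=d_-$, fixed $\ell$ and large $M$, compensating those row sums lowers the exponent from $\alpha$ to $\alpha(2-\alpha)/(4-\alpha)$. For $\alpha=1.5$, this is a drop from $1.5$ to $0.3$. No admissible band does better uniformly in $M$, apart from logarithmic factors.

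Several questions are not settled. The two bounds in Corollary 1 differ when $M\ll\sigma$. Theorem 4.2 does not cover $M=N$, nonsymmetric bands, or the exact dependence on $\ell$. Finally, the lower bounds concern Krylov methods with one fixed preconditioner. They do not restrict flexible or multilevel methods, or acceleration by convolution in time [13].
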